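\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,square,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E\,}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}

\title{Sharp Prediction Regret from a Common Threshold:\\ A Short Proof of the Canonical Crossover Law}
\author{Claude}
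\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shah recently determined the optimal regret of a binary predictor that lacks a small independent part of the signal, in the limit where the missing variance and the temperature vanish at arbitrary relative rates. We give a short elementary proof of the whole theorem. When teacher and student are compared through the same latent threshold, the regret is the expected area of a random triangle, weighted by the density of the observed signal. Completing a square and shortening the base of the triangle yields one nonasymptotic inequality, which holds for every affine student and is an equality for the calibrated one. The crossover law follows without separating regimes, estimating the Bayes risk or locating minimisers, and the link need not be differentiable. The assertion about unrestricted decoders needs only an absolutely continuous link. Applied conditionally, the same inequality also gives the crossover law for rank-constrained Gaussian quadratic students.
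\end{abstract}

\section{Introduction}
Omitting a small component of a signal costs an amount proportional to its variance when the labels are noisy, and to its standard deviation when they are deterministic. The transition between these two behaviours was determined by \citet{shah2026}. The purpose of this paper is to derive it from a single second-moment calculation.

Let the signal be $F_\varepsilon=H_\varepsilon+\varepsilon Z_\varepsilon$, in which $Z_\varepsilon$ is centred, has unit variance and is independent of $H_\varepsilon$. Let $P$ be a continuous strictly increasing distribution function with mean zero and finite variance $v$. A teacher at inverse temperature $\tau$ gives the positive label probability $P(\tau F_\varepsilon)$. A student sees only $H_\varepsilon$ and predicts $P(\alpha H_\varepsilon+\beta)$. With $D_P$ the regret of the proper loss whose inverse canonical link is $P$, the main theorem of that paper \citep[Theorem~3.4]{shah2026} states that
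\begin{equation}\label{eq:law}
 \inf_{\alpha>0,\,\beta\in\R}\E D_P\bigl(P(\tau F_\varepsilon),\alpha H_\varepsilon+\beta\bigr)
 \sim\frac{\rho_0\,\tau\varepsilon^2}{1+\sqrt{1+\tau^2\varepsilon^2/v}}
 \qquad(\varepsilon\to0,\ \tau\to\infty),
\end{equation}
in which $\rho_0$ is the limiting density of $H_\varepsilon$ at zero. The theorem assumes $P\in C^2(\R)$ and $P'>0$. It also identifies an asymptotically optimal student, and shows that when $\tau\varepsilon\to0$ no measurable function of $H_\varepsilon$ does better at leading order.

The proof in \citep{shah2026} expands the student loss and the teacher Bayes risk separately. It uses an integrated loss identity, a cumulative entropy bound, tail estimates on compact parameter sets and a convexity argument that confines the minimisers. The two expansions cancel when $\tau\varepsilon\to0$. That regime therefore receives a second proof, through a Taylor expansion of a Jensen gap and a further tail estimate, and the regimes are joined by passing to subsequences.

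We avoid the subtraction by writing the regret as an average of nonnegative threshold losses. This representation is classical. For binary scoring rules it goes back to \citet{shuford1966} and \citet{schervish1989}; see also \citet{reid2011}. The form used here is the mixture representation of Bregman losses in \citet[Theorem~1b]{ehm2016}, and we include its short proof. The closest antecedents of our calculation are Propositions~2.3 and~4.5 of \citep{shah2026}. They show that the canonical loss and the decoder part of the regret become quadratic after integration against Lebesgue measure, the latter as a squared Wasserstein distance. The optimal slope is the variance-matching attenuation factor from regression with an omitted covariate \citep{gasparin2025}, whose optimality here is due to Shah.

\subsection{Summary of the contributions}
The simplification rests on two observations. First, if one latent variable generates both the teacher label and the loss, then the entire regret, with the Bayes risk already removed and the density retained, is the expected weighted area of a triangle. Second, the triangle of any student contains a triangle close to the decision boundary whose expected area is exactly the optimal value. Poorly calibrated students thus need no separate treatment. These observations give Proposition~\ref{prop:bounds}, from which \eqref{eq:law} follows at once.

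Theorem~\ref{thm:main} contains all three assertions of \citep[Theorem~3.4]{shah2026} under weaker hypotheses on $P$, and includes deterministic labels. As an application we recover the global law for rank-constrained quadratic students \citep[Theorem~6.8 and Corollary~6.9]{shah2026}, again without smoothness, together with the uniform bounds of \citep[Theorem~5.11]{shah2026}. No result of \citep{shah2026} is assumed.

\subsection{Notation and conventions}
We write $x_\pm=\max\{\pm x,0\}$, and $\E[V;A]$ for $\E[V\one_A]$. The relation $a\sim b$ means that $a/b\to1$. Limits are taken along arbitrary sequences. We allow $\tau=\infty$, in which case $1/\tau=0$, and $\tau F$ means $+\infty$ for $F>0$ and $-\infty$ otherwise. We set $P(-\infty)=0$ and $P(+\infty)=1$.

All numbering and comparisons refer to the November 2026 text of \citep{shah2026}. The same arXiv number carries a December 2026 listing under the title \emph{Information Loss and Prediction Regret under Partial Observation: Universality and Sharp Extremal Laws}, whose text we have not seen.

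\subsection{Organisation of the paper}
Section~\ref{sec:threshold} derives the triangle formula, and Section~\ref{sec:sharp} completes the proof of the main theorem. The application to quadratic students occupies Section~\ref{sec:rank}. Section~\ref{sec:discussion} comments on the hypotheses and the scope of the argument.

\section{Threshold representations for canonical losses}\label{sec:threshold}
\subsection{Canonical losses and the latent variable}
Throughout, $P$ is a continuous strictly increasing distribution function on $\R$. The variable $L$ has law $P$, is independent of the signal, and satisfies $\E L=0$ and $\E L^2=v<\infty$.

\begin{definition}[Canonical regret]
The potential, Bayes risk and regret associated with $P$ are
\begin{equation*}
 A(u)=\E(u-L)_+,\qquad B_P(q)=\inf_{u\in\R}\,[A(u)-qu],\qquad D_P(q,u)=A(u)-qu-B_P(q).
\end{equation*}
\end{definition}
Since $A'=P$, the infimum for $q=P(s)$ with $s\in\R$ is attained at $u=s$. Since $A(u)-u=\E(L-u)_+$, we have $B_P(0)=B_P(1)=0$. The logistic distribution gives logarithmic loss.

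\begin{lemma}[Mixture representation]\label{lem:mixture}
For $s\in[-\infty,\infty]$ and $u\in\R$,
\begin{equation}\label{eq:mixture}
 D_P(P(s),u)=\E\bigl[(u-L)_+\one_{\{L\ge s\}}+(u-L)_-\one_{\{L<s\}}\bigr].
\end{equation}
Equivalently, $D_P(P(s),u)=\E[\,|u-L|\,;\,L\text{ lies between }s\text{ and }u]$.
\end{lemma}
\begin{proof}
For finite $s$ we have $B_P(P(s))=A(s)-sP(s)=-\E[L;L<s]$, and for $s=\pm\infty$ the first and last expressions both vanish. Hence $D_P(P(s),u)=\E[(u-L)_+-(u-L)\one_{\{L<s\}}]$, which is \eqref{eq:mixture}.
\end{proof}

\subsection{The triangle formula}
Fix $\varepsilon>0$ and $\tau\in(0,\infty]$. Let $H$ have density $\rho$, and let $Z$ be independent of $H$ with $\E Z=0$ and $\E Z^2=1$. For $\alpha\ge0$ and $\beta\in\R$ define
\begin{equation*}
 R(\alpha,\beta)=\E D_P\bigl(P(\tau(H+\varepsilon Z)),\alpha H+\beta\bigr),\qquad
 T=\frac L\tau-\varepsilon Z,\qquad V=\alpha T+\beta-L.
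\end{equation*}
Thus $T$ is the value of $H$ at which the teacher coordinate crosses $L$, and $V$ is the amount by which the student coordinate misses $L$ at that point.

\begin{lemma}[Regret as a weighted area]\label{lem:triangle}
For all $\alpha\ge0$ and $\beta\in\R$,
\begin{equation}\label{eq:triangle}
 R(\alpha,\beta)=\E\int_0^\infty(|V|-\alpha t)_+\,\rho(T-t\sgn V)\dd t.
\end{equation}
\end{lemma}
\begin{proof}
Apply \eqref{eq:mixture} with $s=\tau(H+\varepsilon Z)$ and $u=\alpha H+\beta$. Then $\{L<s\}=\{H>T\}$ and $u-L=V+\alpha(H-T)$. As $H$ is independent of $(T,V)$, Tonelli's theorem gives
\begin{equation*}
 R(\alpha,\beta)=\E\int_0^\infty\bigl[(V-\alpha t)_+\,\rho(T-t)+(V+\alpha t)_-\,\rho(T+t)\bigr]\dd t.
\end{equation*}
The first term vanishes if $V\le0$ and the second if $V\ge0$.
\end{proof}

\section{Sharp asymptotics for the population regret}\label{sec:sharp}
\subsection{A nonasymptotic inequality}
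Set
\begin{equation}\label{eq:scales}
 \delta=\sqrt{\varepsilon^2+v/\tau^2},\qquad
 \alpha_*=\frac{\sqrt v}{\delta},\qquad
 \Psi=\Psi(\varepsilon,\tau)=\sqrt v\,\delta-\frac v\tau=\frac{\varepsilon^2}{1/\tau+1/\alpha_*}.
\end{equation}
For finite $\tau$ the right-hand side of \eqref{eq:law} equals $\rho_0\Psi$, and $\Psi(\varepsilon,\infty)=\sqrt v\,\varepsilon$.

\begin{proposition}[Two-sided regret bounds]\label{prop:bounds}
Let $N=(1+L^2/v+Z^2)^{1/2}$, let $M>0$ and put $\kappa_M=\E[N^2;N>M]$. Then
\begin{align}
 R(\alpha,\beta)&\ge\Psi\,(1-\kappa_M)\inf_{|h|\le3\delta M}\rho(h)
 \qquad\text{for all }\alpha\ge0,\ \beta\in\R,\label{eq:lower}\\
 R(\alpha_*,0)&\le\Psi\Bigl(\,\sup_{|h|\le3\delta M}\rho(h)+\kappa_M\sup_\R\rho\Bigr).\label{eq:upper}
\end{align}
\end{proposition}
\begin{proof}
Write $\nu=(\E V^2)^{1/2}$. Since $\E T=0$, $\E T^2=\delta^2$ and $\E[TL]=v/\tau$,
\begin{equation}\label{eq:square}
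 \nu^2=\alpha^2\delta^2-\frac{2\alpha v}{\tau}+v+\beta^2
 =2\alpha\Psi+(\alpha\delta-\sqrt v)^2+\beta^2.
\end{equation}
The minimum of the middle expression over $(\alpha,\beta)$ is $v-v^2/(\tau\delta)^2=\alpha_*^2\varepsilon^2$, so $\nu\ge\alpha_*\varepsilon\ge\Psi/\varepsilon$ by \eqref{eq:scales}. The last expression shows that $\alpha\le\alpha':=\nu^2/(2\Psi)$, with equality at $(\alpha_*,0)$.

In \eqref{eq:triangle}, keep $V$ fixed and replace $(|V|-\alpha t)_+$ by the smaller triangle $(|V|-\alpha't)_+$. With $W=V/\nu$, the substitution $t=\theta|V|/\alpha'$ gives
\begin{equation}\label{eq:key}
 R(\alpha,\beta)\ge\Psi\,\E[W^2\bar\rho\,],\qquad
 \bar\rho=\int_0^12(1-\theta)\,\rho\Bigl(T-\frac{2\theta\Psi}{\nu}W\Bigr)\dd\theta,
\end{equation}
with equality at $(\alpha_*,0)$.

The variables $W$ and $T/\delta$ are unit vectors in the span of the orthonormal system $1,\,L/\sqrt v,\,Z$ in $L^2$. The Cauchy--Schwarz inequality in $\R^3$ therefore gives $|W|\le N$ and $|T|\le\delta N$ pointwise. Since $\Psi/\nu\le\varepsilon\le\delta$, the quantity $\bar\rho$ is an average of values of $\rho$ on $[-3\delta N,3\delta N]$. Moreover, $\E W^2=1$ and $\E[W^2;N>M]\le\kappa_M$. Splitting the expectation in \eqref{eq:key} according to whether $N\le M$ proves both bounds.
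\end{proof}

\subsection{The matched-link crossover}
We now let $H=H_\varepsilon$ and $Z=Z_\varepsilon$ vary with $\varepsilon$, under the hypotheses of \citep[Section~3.1]{shah2026}:
\begin{itemize}
\item[(A1)] $Z_\varepsilon$ is independent of $H_\varepsilon$, has mean zero and variance one, and the family $Z_\varepsilon^2$ is uniformly integrable.
\item[(A2)] The densities $\rho_\varepsilon$ of $H_\varepsilon$ have a common bound. On some neighbourhood of zero they converge uniformly to a function that is continuous at zero and takes the value $\rho_0>0$ there.
\end{itemize}

\begin{theorem}[Sharp canonical crossover]\label{thm:main}
Assume \textup{(A1)} and \textup{(A2)}, and let $\varepsilon\to0$ and $\tau\to\infty$ at arbitrary rates, with $\tau=\infty$ allowed.
\begin{enumerate}
\item[\textup{(i)}] With $\alpha_*=(\tau^{-2}+\varepsilon^2/v)^{-1/2}$,
\begin{equation*}
 \inf_{\alpha>0,\,\beta\in\R}R(\alpha,\beta)\sim R(\alpha_*,0)\sim\rho_0\Psi(\varepsilon,\tau).
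\end{equation*}
Thus \eqref{eq:law} holds, and the student $(\alpha_*,0)$ is asymptotically optimal in relative regret.
\item[\textup{(ii)}] If $P$ is absolutely continuous and $\tau\varepsilon\to0$, then the infimum of the regret over all measurable probability decoders of $H_\varepsilon$ is asymptotic to $\rho_0\tau\varepsilon^2/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Fix $M$. Since $\delta\to0$, the infimum and supremum of $\rho_\varepsilon$ over $[-3\delta M,3\delta M]$ both tend to $\rho_0$. By (A1), $\kappa_M\to0$ as $M\to\infty$, uniformly in $\varepsilon$. The assertion follows from \eqref{eq:lower} and \eqref{eq:upper}.

(ii) Put $\eta=\tau\varepsilon$. As $\Psi\sim\tau\varepsilon^2/2$, part (i) supplies the upper bound. By conditioning on $\tau H_\varepsilon=x$, every decoder has regret at least
\begin{equation}\label{eq:decoder}
 \tau\varepsilon^2\int_\R\rho_\varepsilon(x/\tau)\,j(x)\dd x,\qquad
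 j(x)=\inf_{w\in\R}\eta^{-2}\,\E D_P\bigl(P(x+\eta Z_\varepsilon),x+\eta w\bigr).
\end{equation}
The predictions $0$ and $1$ are covered as the limits $w\to\mp\infty$, and $j$ is measurable because rational $w$ suffice. If $P$ is differentiable at $x$, then
\begin{equation*}
 \eta^{-2}D_P\bigl(P(x+\eta z),x+\eta w\bigr)
 =\int_z^w\frac{P(x+\eta t)-P(x+\eta z)}{\eta}\dd t
 \longrightarrow\frac{P'(x)}2(w-z)^2
\end{equation*}
uniformly for $z,w\in[-M,M]$. Clipping arbitrary $z$ and $w$ to $[-M,M]$ cannot increase the left-hand side: in the second form of Lemma~\ref{lem:mixture}, it shrinks the event and does not increase the integrand on it. Writing $Z^M_\varepsilon$ for the clipped variable, we obtain
\begin{equation*}
 j(x)\ge\tfrac12P'(x)\Var(Z_\varepsilon^M)-o(1).
\end{equation*}
By (A1), $\E(Z_\varepsilon-Z_\varepsilon^M)^2\to0$, and hence $\Var(Z_\varepsilon^M)\to1$, uniformly in $\varepsilon$ as $M\to\infty$. Thus $\liminf j(x)\ge P'(x)/2$ for almost every $x$. Since $\rho_\varepsilon(x/\tau)\to\rho_0$ and $\int_\R P'=1$, Fatou's lemma shows that the integral in \eqref{eq:decoder} has lower limit at least $\rho_0/2$.
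\end{proof}

\begin{remark}
Inequality \eqref{eq:key} also gives a rate. If $\rho$ is $K$-Lipschitz, then $|\bar\rho-\rho(0)|\le3K\delta N$, and hence
\begin{equation*}
 \Bigl|\Psi^{-1}\inf_{\alpha>0,\,\beta\in\R}R(\alpha,\beta)-\rho(0)\Bigr|\le3K\delta\,\E N^3
\end{equation*}
for every $\varepsilon$ and $\tau$. With bounded third moments, the relative error is therefore $O(\varepsilon+1/\tau)$ in all regimes.
\end{remark}

\section{Application to rank-constrained quadratic approximation}\label{sec:rank}
The reduction to the scalar problem follows \citep[Proposition~6.2 and Theorem~6.8]{shah2026}: align the student with the teacher, and then condition on all retained coordinates except one. The resulting conditional density is unbounded, and \citep{shah2026} handles it through a separate truncated optimisation problem. The bound \eqref{eq:lower} applies to it directly.

\subsection{Formulation and spectral alignment}
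Let $X_1,X_2,\ldots$ be independent standard Gaussian variables, and put $X=(X_1,\ldots,X_d)^\top$ and $U_j=X_j^2-1$. For $\lambda_1\ge\cdots\ge\lambda_d\ge0$ and $2\le p<d$, define
\begin{equation*}
 F=\sum_{j\le d}\lambda_jU_j,\qquad f_S=X^\top SX-\tr S,\qquad
 \mathcal E_{p,\tau}=\inf_{S\succeq0,\ \rank S\le p}\E D_P(P(\tau F),f_S).
\end{equation*}
Assume that $s_p=(2\sum_{p<j\le d}\lambda_j^2)^{1/2}>0$, and write $F=H_p+s_pZ_p$ with $H_p=\sum_{j\le p}\lambda_jU_j$. The second and fourth cumulants of $U_j$ are $2$ and $48$. Hence every combination $Z=\sum a_jU_j$ of unit variance satisfies
\begin{equation}\label{eq:fourth}
 \E Z^4=3+48\sum a_j^4\le15.
\end{equation}
In particular, (A1) holds for the pairs $(H_p,Z_p)$.

\begin{lemma}[Spectral alignment]\label{lem:align}
The infimum defining $\mathcal E_{p,\tau}$ may be restricted to the matrices $S=\diag(\mu_1,\ldots,\mu_p,0,\ldots,0)$ with $\mu_j\ge0$.
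\end{lemma}
\begin{proof}
Let $q=P(\tau F)$, and let $S$ have eigenvalues $\mu_1\ge\cdots\ge\mu_d$. By rotation invariance, $\E A(f_S)$ depends only on these eigenvalues. Since $q$ is even in each $X_i$, we have $\E[qf_S]=\sum_it_iS_{ii}$ with $t_i=\E[qU_i]$. For $i<j$, let $F'$ and $q'$ result from interchanging $X_i$ and $X_j$. Then $F-F'=(\lambda_i-\lambda_j)(U_i-U_j)$, so
\begin{equation*}
 2(t_i-t_j)=\E[(q-q')(U_i-U_j)]\ge0.
\end{equation*}
Schur's majorisation theorem \citep[Chapter~II]{bhatia1997} states that $\sum_{i\le k}S_{ii}\le\sum_{i\le k}\mu_i$ for every $k$, with equality at $k=d$. Summation by parts gives $\sum_it_iS_{ii}\le\sum_it_i\mu_i$. Replacing $S$ by $\diag(\mu_1,\ldots,\mu_d)$ therefore does not increase the regret.
\end{proof}

Let $C_p=\sum_{j=2}^p\lambda_jU_j$. The densities of $\lambda_1U_1$ and of $H_p$ are, respectively,
\begin{equation}\label{eq:densities}
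 g(x)=\frac{e^{-(x+\lambda_1)/(2\lambda_1)}}{\sqrt{2\pi\lambda_1(x+\lambda_1)}}\quad(x>-\lambda_1),
 \qquad \rho_p(h)=\E g(h-C_p).
\end{equation}
We take $g=0$ on $(-\infty,-\lambda_1]$, which makes $g$ lower semicontinuous. As in \citep[Lemma~5.9]{shah2026}, dropping the exponential factors in the convolution $\rho_2$ gives
\begin{equation}\label{eq:densitybound}
 \sup\rho_p\le\sup\rho_2\le\frac1{2\pi\sqrt{\lambda_1\lambda_2}}\int_0^1\frac{\dd t}{\sqrt{t(1-t)}}=\frac1{2\sqrt{\lambda_1\lambda_2}}.
\end{equation}

\subsection{The global crossover}
\begin{theorem}[Crossover over the full matrix class]\label{thm:global}
Let $(\lambda_j)_{j\ge1}$ be a fixed positive, nonincreasing, square-summable sequence. Then $\sum_{j\ge1}\lambda_jU_j$ has a continuous density whose value $\rho_0$ at zero is positive. As $p\to\infty$ and $\tau\to\infty$, with $d=d(p)>p$ and $\tau=\infty$ allowed,
\begin{equation*}
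 \mathcal E_{p,\tau}\sim\rho_0\Psi(s_p,\tau).
\end{equation*}
The matrix $(\tau^{-2}+s_p^2/v)^{-1/2}\diag(\lambda_1,\ldots,\lambda_p,0,\ldots,0)$ attains this equivalent.
\end{theorem}
\begin{proof}
The sums $C_p$ converge almost surely and in $L^2$ to a centred variable $C_\infty$. Define $\rho_\infty$ by \eqref{eq:densities}; it is a density of the full series. The function $\rho_3$ is bounded and uniformly continuous, being the convolution of the bounded function $\rho_2$ with an integrable one. Since $\rho_p(h)=\E\rho_3(h-(C_p-C_3))$ for $3\le p\le\infty$, the densities $\rho_p$ converge uniformly to $\rho_\infty$, which is continuous. Also
\begin{equation*}
 \rho_0=\E g(-C_\infty)>0,
\end{equation*}
because $g>0$ on $[0,\infty)$ and $\Prob(C_\infty\le0)>0$. Thus (A2) holds. Theorem~\ref{thm:main}(i), with $\varepsilon=s_p\to0$, shows that the stated matrix has regret asymptotic to $\rho_0\Psi(s_p,\tau)$.

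For the lower bound, take $S$ as in Lemma~\ref{lem:align} and condition on $X_2,\ldots,X_p$. Then $f_S$ is an affine function of $H_p$ with slope $\mu_1/\lambda_1\ge0$. The variable $H_p$ has conditional density $g(\,\cdot-C_p)$, while $Z_p$ keeps its law and remains independent of $H_p$. Applying \eqref{eq:lower} conditionally and averaging gives
\begin{equation*}
 \frac{\mathcal E_{p,\tau}}{\Psi(s_p,\tau)}\ge(1-\kappa_M)\,\E\inf_{|h|\le3\delta M}g(h-C_p).
\end{equation*}
For fixed $M$, lower semicontinuity of $g$ and Fatou's lemma show that the expectation has lower limit at least $\E g(-C_\infty)=\rho_0$. Finally, $\kappa_M\to0$ uniformly in $p$ as $M\to\infty$.
\end{proof}

\subsection{Uniform bounds for deterministic labels}
The lower bound below combines two-sided tails with a small-ball estimate, as in \citep[Section~5]{shah2026}. Here the small-ball estimate is read from \eqref{eq:densities}, so Gaussian isoperimetry and the coarea formula are not needed.

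\begin{proposition}[Uniform deterministic bounds]\label{prop:uniform}
If $\lambda_2\ge a>0$ and $(\sum_j\lambda_j^2)^{1/2}\le b$, then $c\,s_p\le\mathcal E_{p,\infty}\le\sqrt v\,s_p/(2a)$, in which $c>0$ depends only on $a$, $b$ and $P$.
\end{proposition}
\begin{proof}
The upper bound follows from \eqref{eq:densitybound} and from \eqref{eq:upper} with $M\to\infty$. For $Z$ as in \eqref{eq:fourth}, H\"older's inequality gives $\E|Z|\ge15^{-1/2}>1/4$. Hence
\begin{equation*}
 \tfrac18\le\E Z_\pm\le\tfrac1{16}+\Prob(\pm Z>\tfrac1{16})^{1/2},
 \qquad\text{so that}\qquad \Prob(\pm Z>\tfrac1{16})\ge2^{-8}.
\end{equation*}
Applied to the normalisation of $C_p$, this gives $\Prob(C_p\le0)\ge2^{-8}$, whereas Chebyshev's inequality gives $\Prob(|C_p|>32b)\le2^{-9}$. As $g$ decreases on $[0,\infty)$, it follows that $\rho_p\ge2^{-9}g(33b)$ on $[0,b]$. This interval contains $[0,s_p/16]$.

On the event $\{0\le H_p\le s_p/16\}$, the tail bounds for $Z_p$ place $m=\Prob(F>0\mid X_1,\ldots,X_p)$ in $J=[2^{-8},1-2^{-8}]$. The conditional regret of an aligned student is $A(f_S)-mf_S\ge B_P(m)$. Therefore
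\begin{equation*}
 \mathcal E_{p,\infty}\ge2^{-13}g(33b)\,s_p\min_JB_P.
\end{equation*}
The function $B_P$ is continuous and positive on $(0,1)$, since $B_P(P(s))=-\E[L;L<s]$. The factor $g(33b)$ is bounded below in terms of $a$ and $b$, since $a\le\lambda_1\le b$.
\end{proof}

\section{Discussion and concluding remarks}\label{sec:discussion}
Identity \eqref{eq:square} identifies the crossover function as the value of a weighted least-squares problem,
\begin{equation*}
 \Psi=\min_{\alpha>0,\,\beta\in\R}\frac{\E(\alpha T+\beta-L)^2}{2\alpha}.
\end{equation*}
This explains why only the variances of the omitted signal and of the link appear in \eqref{eq:law}. When $\tau\varepsilon$ is small, the two occurrences of $L$ in $V$ nearly cancel for the calibrated student. They do so before the density is approximated, so the error in that approximation is a relative one in every regime.

Uniform integrability controls the event $\{N>M\}$, and the global bound on the densities is used only for the upper estimate. The derivative of $P$ enters only for unrestricted decoders. The results of \citep{shah2026} on mismatched links, the error decomposition, arbitrary Gaussian projections, bounded inverse temperature and the optimisation landscape are separate from its main theorem and have not been reproved here.

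\end{document}
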